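# Probabilities of causation for graded doses and outcomes: Sharp bounds and a complete test of monotonicity from combined data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl (1999) showed that, if a binary cause never prevents a binary effect, then experimental and observational data determine the probabilities of causation and must obey two inequalities. This paper treats ordered doses and outcomes, assuming that each individual's response is nondecreasing in the dose and allowing arbitrary confounding. The effect of interest is that the outcome exceeds a threshold, and the evidence on the dose is that it lay above, or below, a reference level. For outcomes with finitely many levels, and causal effects known exactly or within intervals at finitely many doses, we give sharp bounds on all three probabilities of causation as distances in an explicit network. When the effects are known exactly, the result extends to real outcomes and any closed set of doses. When there are finitely many doses and levels and all effects are known, we determine all testable implications of monotonicity. Apart from two elementary conditions, they form an irredundant family of inequalities indexed by staircase regions. Evidence on the exact dose is handled for binary outcomes, and an example shows that formulas of the same kind cannot cover it in general.

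## 1 Introduction

A claim of harm seldom concerns an exposure that is simply present or absent. More often a worker has received a dose above a permitted level $t$ and has developed a condition more severe than some grade $k$. The court then asks whether the condition would have stayed within grade $k$ had the dose been $t$. Experiments tell how the outcome is distributed under imposed doses. Observational records tell which doses people took and what happened to them, although dose may be confounded with susceptibility.

For binary variables, Theorem 4 of Pearl (1999) combines the two sources. If $x$ never prevents $y$, the probabilities of necessity, of sufficiency, and of both are

$$
PN=\frac{P(y)-P(y_{x'})}{P(x,y)},\quad PS=\frac{P(y_x)-P(y)}{P(x',y')},\quad PNS=P(y_x)-P(y_{x'}). \tag{1}
$$

The assumption can be tested through the inequalities

$$
P(y_{x'})\le P(y)\le P(y_x). \tag{2}
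$$

These results depend on having only two doses, so that everyone who did not take a given dose lies on the same side of it. At an intermediate dose, an intervention spares some of those who took more and harms some of those who took less. Comparing the two studies at that dose and threshold reveals only the net change. We shall see that other doses and other grades of severity carry further information, and we determine exactly how much.

Theorem 1 removes three hypotheses of Eq. (1): that the cause is binary, that the effect is binary, and that the causal effects are identified. For an ordinal outcome and interval information at finitely many doses, it gives sharp bounds on PN, PS and PNS as specified in Definition 2. It thereby gives a necessary and sufficient condition for their identification. Theorem 2 replaces Eq. (2) by a complete list of inequalities for any finite numbers of doses and grades, provided all the effects are known. The list is strictly stronger than the bounds of Manski (1997) as soon as there are three doses and three grades. Theorem 3 conditions on the exact dose when the outcome is binary, and Theorem 4 treats continuous doses and outcomes with known effects.

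## 2 Monotone Dose–Response Models

### 2.1 Definitions and notation

**Definition 1** (*Monotone model*)
A *monotone model* consists of a probability space of units $u$, a real dose $X(u)$, and a jointly measurable real response $Y_x(u)$ that is nondecreasing in $x$. The observed outcome is $Y=Y_X$.

No independence between $X$ and the responses is assumed. We write
$$F(k)=P(Y\le k),\qquad F_t(k)=P(Y_t\le k).$$
The data consist of the law of $(X,Y)$ and information about $F_t$ for $t$ in a set $T$ of doses, both referring to the same population. A monotone model that agrees with the data is *compatible* with them. Bounds are *sharp* if the values taken in compatible models are exactly the values between them, endpoints included.

**Definition 2** (*Probabilities of causation*)
For doses $s<t$ and a threshold $k$,

$$
\begin{aligned}
PN(t,k)&=P(Y_t\le k\mid X>t,\,Y>k),\\
PS(t,k)&=P(Y_t>k\mid X<t,\,Y\le k),\\
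PNS(s,t,k)&=P(Y_s\le k<Y_t).
\end{aligned}
$$

Conditioning events are assumed to have positive probability. When $X$ and $Y$ take values in $\{0,1\}$, the quantities in Eq. (1) are $PN(0,0)$, $PS(1,0)$ and $PNS(0,1,0)$.

### 2.2 Relation to earlier bounds

Tian and Pearl (2000) obtained sharp bounds for binary variables, using the linear programs of Balke and Pearl (1994). For multivalued variables without monotonicity, the work of Li and Pearl (2024) and Shu et al. (2025) led to closed forms that Shu and Li (2026) proved sharp.

Under monotonicity, Zhang et al. (2024) treat a binary treatment with an ordinal outcome. Côté and Wang (2026) use the outcome distributions under partial treatments to bound the probability of a worthwhile effect. Kawakami et al. (2024) and Koch and Imai (2026) obtain identification from other restrictions on the responses.

The closest work is that of Hashimoto et al. (2026). For $n$ doses and $m+1$ outcome levels, they obtain sharp bounds from combined data by a linear program with $n(m+1)^n$ variables. It covers more queries and more monotonicity assumptions than we do, and where both methods apply the bounds necessarily agree. Under Definition 1, their two motivating queries are $PN(2,1)$ and $PS(1,0)$. For the quantities of Definition 2 we solve that program explicitly, on a network with $2nm+1$ nodes, and extend the solution to interval data and to continuous variables.

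### 2.3 Relation to earlier tests

Definition 1 is the monotone treatment response assumption of Manski (1997), whose bounds read

$$
P(X\ge t,\,Y\le k)\le F_t(k)\le 1-P(X\le t,\,Y>k). \tag{3}
$$

They are sharp for one pair $(t,k)$ at a time. Kaido and Ponomarev (2025), extending an idea of Artstein (1983), derive testable implications of general support restrictions by enumerating independent sets in a graph. Their inequalities are complete under a regularity condition. Our model is a support restriction in their sense. To our knowledge, an explicit irredundant list for it has not been given before.

Our tools are classical: quantile coupling, the correspondence between difference constraints and shortest paths [Schrijver, 2003, Chapter 8], and the flow theorem of Gale (1957). Shu and Li (2026) also use flows, on a different network.

## 3 Necessary and Sufficient Doses: Bounds, Identification and Tests

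### 3.1 Basic relationships

Define
$$N(t,k)=P(Y_t\le k<Y),\qquad S(t,k)=P(Y\le k<Y_t).$$
By monotonicity, the first event implies $X>t$ and the second implies $X<t$. Hence

$$
PN(t,k)=\frac{N(t,k)}{P(X>t,Y>k)},\qquad PS(t,k)=\frac{S(t,k)}{P(X<t,Y\le k)}. \tag{4}
$$

We also have $PNS(s,t,k)=F_s(k)-F_t(k)$ and

$$
N(t,k)-S(t,k)=F_t(k)-F(k). \tag{5}
$$

Experiments thus constrain only $N-S$. The following lemma lists all the constraints that come from the observational law.

**Lemma 1** *Let $T$ be finite and let the law of $(X,Y)$ be given. Two functions $N,S$ on $T\times\mathbb R$ arise from a monotone model with that law if and only if:*

*(a) $N$ and $S$ are nonnegative, $N$ is nonincreasing in $t$, and $S$ is nondecreasing in $t$;*

*(b) for each $t\in T$, the functions*
$$
A_t(k)=P(X>t,Y\le k)+N(t,k),\qquad B_t(k)=P(X<t,Y\le k)-S(t,k)
$$
*are distribution functions of measures on $\mathbb R$ with masses $P(X>t)$ and $P(X<t)$, respectively.*

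*If $Y$ and these measures are concentrated on $\{0,\dots,m\}$, all responses can be taken in that set.*

**Proof of Lemma 1:**
In a monotone model (a) is immediate. Condition (b) holds because $A_t(k)=P(X>t,Y_t\le k)$ and $B_t(k)=P(X<t,Y_t\le k)$.

For the converse, write $T=\{t_1<\dots<t_n\}$. Start from $(X,Y)$ and a supply of independent uniform variables. We define $Y_{t_i}$ on $\{X>t_i\}$ for $i=n,\dots,1$ in turn. On this event let $Z=Y_{t_{i+1}}$ if $i<n$ and $X>t_{i+1}$, and let $Z=Y$ otherwise. With $N(t_{n+1},k)$ read as $0$,
$$
P(X>t_i,Z\le k)=P(X>t_i,Y\le k)+N(t_{i+1},k)\le A_{t_i}(k).
$$
The two measures being compared have equal mass. Quantile coupling, with a fresh uniform variable to break ties, therefore gives $Y_{t_i}\le Z$ with $P(X>t_i,Y_{t_i}\le k)=A_{t_i}(k)$. Since $Y_{t_i}\le Y$ on this event, $P(X>t_i,\,Y_{t_i}\le k<Y)=N(t_i,k)$.

Next define $Y_{t_i}$ on $\{X<t_i\}$ for $i=1,\dots,n$. Let $Z=Y_{t_{i-1}}$ if $i>1$ and $X<t_{i-1}$, and let $Z=Y$ otherwise. With $S(t_0,k)$ read as $0$,
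$$
P(X<t_i,Z\le k)=P(X<t_i,Y\le k)-S(t_{i-1},k)\ge B_{t_i}(k).
$$
We may thus choose $Y_{t_i}\ge Z$ with distribution function $B_{t_i}$ on this event, which yields $S(t_i,k)$. On $\{X=t_i\}$ put $Y_{t_i}=Y$.

The resulting family is *ordered*: $Y_t$ is nondecreasing on $T$, with $Y_t\le Y$ for $t\le X$ and $Y_t\ge Y$ for $t\ge X$. It extends to a monotone model by

$$
Y_x=\begin{cases}\sup\,(\{Y\}\cup\{Y_t: t\in T,\ t\le x\}), & x\ge X,\\ \inf\,(\{Y\}\cup\{Y_t: t\in T,\ t\ge x\}), & x<X.\end{cases} \tag{6}
$$

This extension introduces no new outcome values. □

### 3.2 Bounds under partially known causal effects

Let all responses lie in $\{0,\dots,m\}$, with $m\ge1$, and let $T$ consist of $n$ doses. The law of $X$ is arbitrary. Suppose we are given finite bounds

$$
\underline F_t(k)\le F_t(k)\le \overline F_t(k)\qquad (t\in T,\ 0\le k<m). \tag{7}
$$

An identified effect has $\underline F=\overline F$. An untested dose, or a threshold that the experiment did not record, has $\underline F=0$ and $\overline F=1$.

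**Definition 3** (*Attribution network*)
The network has a root $o$ and two nodes $N_{t,k}$ and $S_{t,k}$ for each $t\in T$ and $0\le k<m$. Its arcs are listed below, where $t^+$ and $t^-$ are the next higher and next lower doses in $T$. A symbol whose level is $-1$ or $m$, or whose dose does not exist, denotes $o$.

| Arc | Length | Range |
|---|---|---|
| $N_{t,k}\to N_{t^+,k}$ | $0$ | $0\le k<m$ |
| $S_{t,k}\to S_{t^-,k}$ | $0$ | $0\le k<m$ |
| $N_{t,k}\to N_{t,k-1}$ | $P(X>t,Y=k)$ | $0\le k\le m$ |
| $S_{t,k-1}\to S_{t,k}$ | $P(X<t,Y=k)$ | $0\le k\le m$ |
| $S_{t,k}\to N_{t,k}$ | $\overline F_t(k)-F(k)$ | $0\le k<m$ |
| $N_{t,k}\to S_{t,k}$ | $F(k)-\underline F_t(k)$ | $0\le k<m$ |

The network is strongly connected. If it has no cycle of negative length, we write $d(v,w)$ for the least length of a path from $v$ to $w$.

**Theorem 1** (*Sharp bounds under monotonicity*)
*A monotone model with responses in $\{0,\dots,m\}$ is compatible with the law of $(X,Y)$ and with (7) if and only if the attribution network has no negative cycle. In that case the following bounds are sharp, for all $s<t$ in $T$ and $0\le k<m$ in (10), and for all $t\in T$ and $0\le k<m$ in (8) and (9):*

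$$
\frac{-d(N_{t,k},o)}{P(X>t,Y>k)}\le PN(t,k)\le\frac{d(o,N_{t,k})}{P(X>t,Y>k)}, \tag{8}
$$

$$
\frac{-d(S_{t,k},o)}{P(X<t,Y\le k)}\le PS(t,k)\le\frac{d(o,S_{t,k})}{P(X<t,Y\le k)}, \tag{9}
$$

$$
-D_k(t,s)\le PNS(s,t,k)\le D_k(s,t), \tag{10}
$$

*where*
$$
D_k(s,t)=\min\{d(S_{s,k},N_{s,k})+d(N_{t,k},S_{t,k}),\ \ d(S_{s,k},S_{t,k})+d(N_{t,k},N_{s,k})\}.
$$
*One compatible model attains the lower bounds in (8) and (9) for all $t$ and $k$ at once. One also attains all the upper bounds.*

Two runs of the Bellman–Ford algorithm give all the bounds (8)–(9) in $O(n^2m^2)$ operations. By the last statement of the theorem, these bounds remain sharp when added with nonnegative weights. For example, the sharp bounds on the avoidable severity $E[(Y-Y_t)^+]=\sum_kN(t,k)$ are the sums of the numerators in (8).

**Corollary 1** (*Identification*)
*Given compatible data as in Theorem 1, $PN(t,k)$ is determined if and only if $d(o,N_{t,k})+d(N_{t,k},o)=0$. The same holds for $PS(t,k)$ with $S_{t,k}$ in place of $N_{t,k}$.*

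Eq. (1) is the simplest instance. If $F_t(k)$ is known and nobody takes less than dose $t$, then $S_{t,k}$ is joined to $o$ in both directions by paths of length zero. It follows that $N(t,k)=F_t(k)-F(k)$, which for binary variables is $P(y)-P(y_{x'})$. The formula for PS arises in the same way at the highest dose.

At intermediate doses, bounds cannot in general be avoided. Suppose some people take dose $t+1$ and first exceed grade $k$ at that dose, while others take dose $t-1$ and would first exceed it at dose $t$. Let all their responses lie in $\{k,k+1\}$. Exchanging response curves between the two groups alters neither study, yet it lowers $N(t,k)$.

**Proof of Theorem 1:**
Call a function $\varphi$ on the nodes a *potential* if $\varphi(w)-\varphi(v)$ is at most the length of each arc $v\to w$. Normalize it by $\varphi(o)=0$. Read its values as $N(t,k)$ and $S(t,k)$, extended to real $k$ as step functions that vanish outside $[0,m)$.

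The first two rows of the table are then condition (a) of Lemma 1, and the next two are condition (b). By Eq. (5), the last two are (7). The normalized potentials are therefore exactly the pairs $(N,S)$ of compatible models. They form a convex set, so it suffices to find extreme values.

Summing along a path shows that $\varphi(w)-\varphi(v)$ is at most the length of any path from $v$ to $w$. A negative cycle thus excludes all potentials. If there is none, every normalized potential satisfies
$$-d(v,o)\le\varphi(v)\le d(o,v).$$
By the triangle inequality, $-d(\cdot,o)$ and $d(o,\cdot)$ are themselves normalized potentials. With Eq. (4), this proves the compatibility criterion, Eqs. (8)–(9), and simultaneous attainment.

For (10), put $v_1=S_{s,k}$, $w_1=N_{s,k}$, $v_2=N_{t,k}$ and $w_2=S_{t,k}$. By Eq. (5),
$$
F_s(k)-F_t(k)=\varphi(w_1)+\varphi(w_2)-\varphi(v_1)-\varphi(v_2).
$$
Pairing the terms in the two possible ways bounds this by $D_k(s,t)$. To attain the bound, let $\gamma=d(v_1,w_1)-d(v_2,w_1)$ and
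$$\varphi(v)=\min\{d(v_1,v),\ \gamma+d(v_2,v)\}.$$
A minimum of potentials is a potential. Here $\varphi(v_1)\le0$, $\varphi(v_2)\le\gamma$ and $\varphi(w_1)=d(v_1,w_1)$, so the expression is at least
$$
d(v_1,w_1)+\min\{d(v_1,w_2)-\gamma,\ d(v_2,w_2)\}=D_k(s,t).
$$
Normalizing $\varphi$ does not change its value. The argument did not use $s<t$, so interchanging $s$ and $t$ gives the lower bound. □

### 3.3 A complete test of monotonicity

In this section $X$ takes values in $T=\{1,\dots,n\}$ with $n\ge2$, responses lie in $\{0,\dots,m\}$, and every distribution $F_t$ is given. Write $p(t,y)=P(X=t,Y=y)$ and $f_t(y)=F_t(y)-F_t(y-1)$. Two conditions are plainly necessary:

$$
p(t,y)\le f_t(y),\qquad F_{t+1}(y)\le F_t(y). \tag{11}
$$

A *cell* is a pair $(t,y)$ with $1\le t<n$ and $0\le y\le m$. It represents level $y$ between doses $t$ and $t+1$. For a set $J$ of cells, let $R(J)$ consist of the observations $(t,y)$ and $(t+1,y)$ for all $(t,y)\in J$.

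**Definition 4** (*Staircase*)
A *staircase* is a set of cells $J=\{(t,y):a\le t\le b,\ l_t\le y\le h_t\}$, where $a\le b$, the sequences $l_t\le h_t$ are nondecreasing, and $l_{t+1}\le h_t$ for $a\le t<b$. It is *essential* if it is of one of three kinds:

1. *bottom*: all $l_t=0$, $b=n-1$, and $h_b<m$;
2. *top*: all $h_t=m$, $a=1$, and $l_a>0$;
3. *inner*: $l_a>0$, $h_b<m$, and $(a,b)\ne(1,n-1)$.

**Theorem 2** (*Testable implications*)
*In the setting of this section, a compatible monotone model exists if and only if (11) holds and every essential staircase $J$ satisfies*

$$
P\big((X,Y)\in R(J)\big)\le\sum_{t=a}^{b}\big[F_t(h_t)-F_t(h_{t-1})+F_t(l_t-1)-F_{t+1}(l_t-1)\big], \tag{12}
$$

*where $h_{a-1}=l_a-1$. None of the inequalities (12) follows from the others together with (11).*

The right side of (12) is the expected number of times that a person's response curve enters $J$. The inequality says that a person cannot be observed in a region without having entered it.

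For $n=2$ and $m=1$, Eq. (12) is Eq. (2). Rectangular bottom and top staircases give Manski's bounds (3), and there are no other essential staircases when $n=2$ or $m=1$. In every other case (3) and (11) are insufficient. Counting nondecreasing sequences shows that the bottom and top staircases alone number $2\binom{n+m-1}{m}-2$, of which only $2m(n-1)$ are rectangles. Theorem 1 checks the whole family in polynomial time.

**Proof of Theorem 2:**
Form a directed graph on the cells. For $1\le t\le n$, the *horizontal arc* $(t,y)$ leads from cell $(t-1,y)$ to cell $(t,y)$ and has weight $f_t(y)$. It comes from outside when $t=1$ and leads outside when $t=n$. A *vertical arc* of weight $F_t(y)-F_{t+1}(y)$ leads from cell $(t,y)$ to cell $(t,y+1)$. Under (11) the weights are nonnegative. At each cell the incoming and outgoing weights both total $F_t(y)-F_{t+1}(y-1)$.

For any set $J$ of cells, let
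$$
\sigma(J)=(\text{weight of the arcs entering }J)-P\big((X,Y)\in R(J)\big).
$$
For a staircase, Eq. (12) says that $\sigma(J)\ge0$.

*Step 1: Necessity.* A unit is described by its dose $x$ and its curve $y_1\le\dots\le y_n$. The curve traces a path through the cells $(t,y)$ with $y_t\le y\le y_{t+1}$. In a compatible model, each arc is used with probability equal to its weight. Let $e_J$ be the number of times the path enters $J$, and put
$$c_J=e_J-\mathbf 1\{(x,y_x)\in R(J)\}.$$
If $(x,y_x)\in R(J)$, the path uses an arc with an end in $J$, so $e_J\ge1$. Hence

$$
c_J\ge0\qquad\text{and}\qquad\sigma(J)=E[c_J]\ge0. \tag{13}
$$

*Step 2: Conditions (11) and (12) imply $\sigma(J)\ge0$ for every set $J$.* The function $\sigma$ is additive over connected components. If it is ever negative, choose a connected $J$ of largest size with $\sigma(J)<0$.

Suppose that all incoming arcs of a cell come from $J$. Adding this cell creates no entering arc. Suppose instead that all its outgoing arcs lead into $J$. Adding it then removes at least as much entering weight as it creates. In neither case does $\sigma$ increase, so every such cell already belongs to $J$. This gives two closure rules:

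- If $(t,y+1)$ and $(t+1,y)$ lie in $J$, so do $(t,y)$ and $(t+1,y+1)$.
- $J$ is closed under moving right in row $0$ and under moving left in row $m$.

Split each column of $J$ into maximal intervals. Let $[l,h]$ in column $t$ share a row with $[l',h']$ in column $t+1$. If $l'<l$, the first rule puts $(t,l-1)$ in $J$. If $h>h'$, it puts $(t+1,h'+1)$ in $J$. Both are impossible, so $l\le l'$ and $h\le h'$. It follows that an interval overlaps at most one interval in each neighboring column. Being connected, $J$ is a staircase.

By the second rule, a $J$ that meets exactly one of rows $0$ and $m$ is a bottom or top staircase. If it meets both, it is the whole grid and $\sigma(J)=0$. If it meets neither, it is inner unless $(a,b)=(1,n-1)$. In that remaining case, let $J^-$ be obtained by setting all $l_t=0$, and $J^+$ by setting all $h_t=m$. Both are essential. The sum of their inequalities is the inequality for $J$ with $1$ added to each side, so $\sigma(J)=\sigma(J^-)+\sigma(J^+)$. Every case contradicts $\sigma(J)<0$.

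*Step 3: Sufficiency.* Consider a capacitated network with an unlimited source and nonnegative demands at the other nodes. Gale's theorem states that the demands can be met exactly if and only if the total demand of each set of non-source nodes is at most the capacity entering it.

Take the outside as the source and delete the horizontal arcs with $t=n$. Give each remaining horizontal arc $(t,y)$ the capacity $f_t(y)-p(t,y)$, and each vertical arc its weight. Give cell $(t,y)$ the demand $p(t+1,y)$. The capacity entering $J$ minus the demand of $J$ equals $\sigma(J)$, so a flow exists by Step 2.

Let $A_t(k)$ be the total flow on the horizontal arcs $(t,0),\dots,(t,k)$, with $A_n=0$. Put $N(t,k)=A_t(k)-P(X>t,Y\le k)$ and define $S$ by Eq. (5). Sum the balance equations over the cells $(t,0),\dots,(t,k)$. The result is that $N(t,k)-N(t+1,k)$ equals the flow on the vertical arc leaving $(t,k)$, and equals zero when $k=m$. Thus
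$$0\le N(t,k)-N(t+1,k)\le F_t(k)-F_{t+1}(k),$$
so $N$ is nonincreasing and $S$ is nondecreasing in $t$.

Since $N(n,\cdot)=0$, we have $N\ge0$ and $N(t,m)=0$, so $A_t$ has mass $P(X>t)$. The function $B_t$ of Lemma 1 equals $F_t(k)-P(X=t,Y\le k)-A_t(k)$. It is nondecreasing by the capacity constraints and has mass $P(X<t)$. In particular $B_1=0$, which gives $S(1,\cdot)=0$ and $S\ge0$. Lemma 1 now supplies a model, and Eq. (5) shows that it has the prescribed $F_t$.

*Step 4: Irredundancy.* Fix an essential $J$ and call a unit *tight* if $c_J=0$. We claim that, for each essential $J'\ne J$, some tight unit has $c_{J'}>0$. Suppose not. Call two observations *linked* if they belong to tight units with the same curve. The indicator of $R(J')$ then agrees on linked observations, because it equals $e_{J'}$ on both.

The rows of $J$ are intervals. If $(t,y)\in J$, the constant curve $y$ therefore enters $J$ once, and it links $(t,y)$ with $(t+1,y)$. If also $(t,y+1)\in J$, the curve equal to $y$ through dose $t$ and to $y+1$ afterwards links $(t,y)$ with $(t+1,y+1)$. Hence links connect all of $R(J)$.

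An observation $(x,y)$ outside $R(J)$ is of at least one of two kinds:

- *high*, if $x<a$ or $y>h_{\min(x,b)}$;
- *low*, if $x>b+1$ or $y<l_{\max(x-1,a)}$.

A bottom staircase has no low observations, and a top staircase has no high ones. For a high observation, the curve equal to $y$ through dose $x$ and to $m$ afterwards avoids $J$. It links $(x,y)$ with the high observation $(1,y)$, whose own curve links it with $(n,m)$. Symmetrically, every low observation is connected to $(1,0)$. For an inner staircase, $(1,0)$ is high if $a>1$, and $(n,m)$ is low if $b<n-1$. Hence links also connect the whole complement of $R(J)$.

Now $R(J')$ is neither empty nor everything, and a staircase is determined by its set $R$. So $R(J')$ is the complement of $R(J)$. One of the two sets contains $(1,0)$ and comes from a bottom staircase. The other contains $(n,m)$ and comes from a top staircase. If $J$ is the bottom one, take the unit with $x=1$ and curve $(0,m,\dots,m)$. Otherwise take $x=n$ and curve $(0,\dots,0,m)$. This unit is tight and has $c_{J'}\ge1$, a contradiction that proves the claim.

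The uniform distribution on tight units thus yields data with $\sigma(J)=0$ and $\sigma(J')>0$ for all other essential $J'$. Choose $(t,y)\in J$. The constant curve $y$ with dose $t+1$ is tight, so $p(t,y)<f_t(y)$. The curves constructed above show that observations outside $R(J)$ have positive probability. Move a sufficiently small mass from one of them to $(t,y)$, leaving every $F_t$ unchanged. The new data satisfy (11) and violate (12) for $J$ alone. □

### 3.4 Evidence on the exact dose

When the outcome is binary, the same network also answers the question for a person whose dose is known exactly.

**Theorem 3** *Take compatible data as in Theorem 1, with $m=1$. Let $s<x$ belong to $T$, and let $q=P(X=x,Y=1)>0$. The sharp bounds on $P(Y_s=0\mid X=x,Y=1)$ are $\lambda/q$ and $\min\{q,\,d(N_{x,0},N_{s,0})\}/q$, where*

$$
\lambda=\max\Big\{0,\ \max_{t\in T,\ s\le t<x}\big[-d(N_{t,0},o)-P(X>t,\,X\ne x,\,Y=1)\big]\Big\}.
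$$

**Proof of Theorem 3:**
Write $N(t)=N(t,0)$ and $\theta=P(Y_s=0,X=x,Y=1)$. Call a unit with $Y=1$ a *case*, and let $\tau$ be its largest dose in $T$ with response $0$, or $-\infty$ if there is none. Then $\tau<X$, and $N(t)=P(Y=1,\tau\ge t)$. Any new coupling of $\tau$ and $X$ among the cases, with the same marginals and with $\tau<X$, gives a compatible model through Eq. (6).

For the upper bound, $\theta\le\min\{q,\,N(s)-N(x)\}$. The normalized version of the potential $d(N_{x,0},\cdot)$ gives $N(s)-N(x)$ its largest value, $d(N_{x,0},N_{s,0})$. In a model for this potential, consider the cases with $X=x$ and $\tau<s$, and the cases with $X\ne x$ and $s\le\tau<x$. Exchange values of $\tau$ between equal masses of these groups until one group is exhausted. The relation $\tau<X$ is preserved, and $\theta$ reaches the bound.

For the lower bound, let $t\in T$ with $s\le t<x$. A case with $Y_t=0$ has $Y_s=0$ and $X>t$, so
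$$N(t)\le\theta+P(X>t,\,X\ne x,\,Y=1).$$
Thus $\lambda\le\theta\le q$. Take the model with $N(t)=-d(N_{t,0},o)$ for all $t$. Let $X'=s$ on a portion of mass $q-\lambda$ of the cases with $X=x$, and let $X'=X$ on all other cases. For every $t\in T$,
$$P(Y=1,\tau\ge t)\le P(Y=1,X'>t).$$
This follows from the definition of $\lambda$ when $s\le t<x$, and from $\tau<X$ otherwise. Quantile coupling now arranges $\tau<X'\le X$, which gives $\theta\le\lambda$. Intermediate values are attained by mixing models. □

## 4 Examples and Applications

We write a unit as $(x;\,y_1y_2\dots y_n)$, giving its dose and then its responses. The data in these examples are artificial.

### 4.1 Example-1: Mild cases explain severe ones

There are three doses and three grades: healthy ($0$), mild ($1$) and severe ($2$). The data are generated by equal numbers of the units $(1;122)$ and $(3;002)$. We ask whether a severe case who took dose 3 would have avoided severe illness at dose 2. This is $PN(2,1)$.

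Severe illness is as frequent under imposed dose 2 as in the population, so the numerator of Eq. (1) would be zero. If only severity is recorded, PN can indeed be anywhere in $[0,1]$. The binary populations $\{(1;011),(3;001)\}$ and $\{(1;001),(3;011)\}$ both fit the data, and they give $1$ and $0$. The range is also $[0,1]$ if all grades are recorded but monotonicity is dropped, since $\{(1;102),(3;022)\}$ then fits.

With both grades and monotonicity, the path
$$N_{2,1}\to N_{2,0}\to S_{2,0}\to S_{1,0}\to o$$
has length $0-\tfrac12+0+0$. Since $P(X>2,Y>1)=\tfrac12$, Eq. (8) gives $PN(2,1)=1$.

### 4.2 Example-2: A violation that no threshold reveals

Let the experimental distributions be those of the curves $001$ and $122$ in equal proportions. Let half the population be observed at $(X,Y)=(1,0)$ and half at $(3,1)$. Conditions (3) and (11) hold. By Theorem 2 with $m=1$, dichotomizing the outcome at either threshold therefore gives data compatible with monotonicity.

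However, the bottom staircase with $h_1=0$ and $h_2=1$ requires
$$
P(X=1,Y=0)+P(X\ge2,Y\le1)\le P(Y_1=0)+P(Y_2=1).
$$
This reads $1\le\tfrac12$, so monotonicity is refuted.

### 4.3 Example-3: The limit of path formulas

Theorem 3 has no analogue of the same form for general ordinal outcomes. Take seven doses, five grades, and twelve equally likely units:

$$
\begin{array}{llll}
(1;0234444)&(1;0000003)&(2;0134444)&(2;0111123)\\
(3;0222333)&(3;2222223)&(5;0122344)&(5;3333344)\\
(6;0111123)&(6;2222223)&(7;0000003)&(7;3333333)
\end{array}
$$

Every observational and experimental probability is a multiple of $1/6$. The event $C=\{Y_2\le1,\,X=5,\,Y>1\}$ has probability $1/12$. We show that no compatible model gives it more.

Let $J_0$ be the bottom staircase with $h=(2,2,2,3,3,3)$. Let $J_1$ be the staircase on columns $2,\dots,5$ with all $l_t=1$ and $h=(1,2,2,2)$. Eq. (12) gives $\sigma(J_0)=0$ and $\sigma(J_1)=1/6$.

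Apart from null sets, a unit in $C$ has $Y_5=3$. Since $F_2(0)=F_5(0)$ and $F_3(1)=F_5(1)$, it has $Y_2=1$ and $Y_3\ge2$. If $Y_4=3$, its path enters $J_0$ twice, which $\sigma(J_0)=0$ forbids. Hence $Y_3=Y_4=2$. The path then enters $J_1$ twice, while $(5,3)\notin R(J_1)$. Eq. (13) gives $2P(C)\le1/6$.

The sharp upper bound is therefore $1/12$. It cannot be obtained from the data by sums, differences, minima and maxima.

## 5 Continuous Doses and Outcomes

Now let $X$ and $Y$ be arbitrary real variables. Let $T\subseteq\mathbb R$ be nonempty and closed, and let a distribution function $F_t$ be given for each $t\in T$. Then PNS is identified and $S$ is determined by $N$ through Eq. (5), so one layer of nodes suffices.

Take a root $o$ and nodes $(t,k)\in T\times\mathbb R$, and identify $(t,\pm\infty)$ with $o$. In the first three rows below, $k$ is real and $s<t$. In the last two, $-\infty\le j<k\le\infty$.

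| Arc | Length |
|---|---|
| $(t,k)\to o$ | $\min\{0,\,F(k)-F_t(k)\}$ |
| $(s,k)\to(t,k)$ | $0$ |
| $(t,k)\to(s,k)$ | $F_s(k)-F_t(k)$ |
| $(t,k)\to(t,j)$ | $P(X>t,\ j<Y\le k)$ |
| $(t,j)\to(t,k)$ | $F_t(k)-F_t(j)-P(X\ge t,\ j<Y\le k)$ |

Let $d$ denote the infimum of the lengths of finite paths.

**Theorem 4** *With $T$ closed and the distributions $F_t$, $t\in T$, given, a compatible monotone model exists if and only if this network has no negative cycle. In that case the bounds*
$$-d((t,k),o)\le N(t,k)\le d(o,(t,k))$$
*are sharp. One model attains all the lower bounds, and one attains all the upper bounds. Sharp bounds on PN and PS follow from Eqs. (4) and (5).*

No densities or continuity conditions are needed.

**Proof of Theorem 4:**
The first three rows of the table express condition (a) of Lemma 1. The last two say that
$$0\le A_t(k)-A_t(j)\le F_t(k)-F_t(j)-P(X=t,\ j<Y\le k),$$
with $A_t(-\infty)=0$ and $A_t(\infty)=P(X>t)$. These inequalities force right-continuity and the correct limits at infinity, so they are equivalent to (b).

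If there is no negative cycle, all distances are finite, because any path can be closed by a fixed return path. The argument about potentials in Theorem 1 then applies unchanged. The necessity part of Lemma 1 did not use finiteness of $T$. It remains to extend the sufficiency part to closed $T$.

Given $N$ and $S$, choose a countable dense set $D\subseteq T$. Include in it the countably many points of $T$ that are not limits of $T$ from both sides. Include also every discontinuity on $T$ of the monotone functions $N(\cdot,r)$ and $S(\cdot,r)$, for rational $r$.

Apply Lemma 1 to finite sets increasing to $D$. At each stage, supply the missing coordinates $Y_t$, $t\in D$, independently with laws $F_t$. The resulting laws of $(X,Y,(Y_t)_{t\in D})$ have fixed one-dimensional marginals, so a subsequence converges weakly. Probabilities of finite-dimensional Borel rectangles converge as well, since the indicator of each side can be approximated by bounded continuous functions in $L^1$ of its fixed marginal.

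The limit therefore has the given law of $(X,Y)$ and the given $N$ and $S$ on $D$. For $s<t$ in $D$ and rational $r$, it gives probability zero to $\{Y_t\le r<Y_s\}$. For each $t\in D$, it also gives probability zero to
$$
\{X\ge t,\ Y\le r<Y_t\}\quad\text{and}\quad\{X\le t,\ Y_t\le r<Y\}.
$$
Hence the limiting family is ordered.

Extend it by Eq. (6), with $D$ in place of $T$. The supremum there is finite, because the largest point of $T$ not exceeding $x$, if there is one, either lies in $D$ or has a point of $D$ above it. The infimum is finite for the symmetric reason.

Each $t\in T\setminus D$ is approached from both sides by points of $D$. Monotonicity and the choice of $D$ then show that the model has the prescribed $N(t,r)$ and $S(t,r)$ for rational $r$. Right-continuity extends this to all thresholds, and Eq. (5) gives the prescribed $F_t$. □

## 6 Conclusion

Under monotone response, the binary formulas (1) correspond to cycles of length zero in a network that is defined for any number of doses and grades. Distances in that network give sharp bounds on the probabilities of causation of Definition 2. For finitely many doses and grades with known effects, the two inequalities (2) are the first members of a complete family indexed by staircases.

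A practical consequence is that outcomes should not be dichotomized before the analysis, even when the question concerns a single threshold. Discarded grades can turn a vacuous interval into a point, and they can expose a failure of monotonicity.

We have not obtained a closed form for an exact dose combined with a general ordinal outcome. Example-3 shows that such a form would need fractional coefficients, and for that query one can still use the linear program of Hashimoto et al. (2026).
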